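\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\vN}{\mathfrak{M}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sn}{^{(n)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
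\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Spectral measures of multi-matrix models]
{Large deviations and sum rules for spectral measures of convex multi-matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $d$ Hermitian $n\times n$ matrices interacting through a polynomial potential whose trace is uniformly convex. We prove a large deviations principle at scale $n$ for their joint spectral measure, with a rate function which is explicit in terms of Jacobi coefficients. A second expression of this rate function gives a Killip--Simon sum rule in $d$ noncommuting variables. We deduce large deviations principles, with variational rate functions, for the spectral measures and the extreme eigenvalues of every self-adjoint polynomial in these matrices and in finite-rank spikes. For a nonzero real linear combination of the matrices, we show that the limiting density is analytic with square root edges, and that the rate functions are those of a one-matrix model.
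\end{abstract}

\keywords{Large deviations, Sum rules, Jacobi coefficients, Multi-matrix models, Spiked matrices, Fuglede--Kadison determinant}
\subjclass[2010]{60F10, 60B20, 47B36, 46L54}
\maketitle

\section{Introduction}

Let $M$ be a Hermitian $n\times n$ matrix and $e$ a unit vector. The spectral measure of the pair $(M,e)$ is the probability measure with moments $\langle e,M^ke\rangle$. For a tuple $X=(X_1,\dots,X_d)$ of Hermitian matrices, the same role is played by the \emph{spectral state}
\[
\Phi\sn(P)=\langle e,P(X_1,\dots,X_d)\,e\rangle ,
\]
where $P$ runs over noncommutative polynomials. It encodes at once the spectral measures of all the pairs $(P(X),e)$ with $P$ self-adjoint.

Suppose that the density of $X$ is proportional to $\exp(-n\tr V(X))$. For $d=1$, Gamboa, Nagel and Rouault \cite{GNR16,GNR22} proved under suitable assumptions that the spectral measure satisfies a large deviations principle (LDP) at scale $n$, with rate function
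\begin{equation}\label{scalar}
\Kc(\mu_V\,|\,\mu)+\sum_j \Fc_V(E_j).
\end{equation}
Here $\mu_V$ is the equilibrium measure, $\Kc$ is the Kullback--Leibler divergence, the $E_j$ are the atoms of $\mu$ outside the support of $\mu_V$, and $\Fc_V$ is the effective potential. Computing the rate function again with Jacobi coefficients gives a \emph{sum rule}. For $V(x)=x^2/2$, it is the sum rule of Killip and Simon \cite{KS}.

Noiry and Rouault \cite{NR} carried these LDPs over to spiked matrices. They observed that a spike changes $\tr V$ by a polynomial in finitely many moments of the spectral measure \cite[Lemma 6.1]{NR}, and that it moves a single Jacobi coefficient. The LDP of the unperturbed model then implies that of the perturbed one.

The proof of \eqref{scalar} relies on the explicit joint law of the eigenvalues, which has no counterpart for a general interaction between several matrices. In this paper we use the observation of \cite{NR} in the opposite direction. Spikes placed arbitrarily deep in the Jacobi matrix determine the rate function of the \emph{unperturbed} model, and no eigenvalue law is needed. This works for every $d$, as soon as $V$ is a polynomial and $\tr V$ is uniformly convex, which we assume throughout. The interaction need not be small.

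Let $\tau$ be the limiting tracial state of the model. A nondegenerate state $\Phi$ is encoded by a tuple $J=(J_1,\dots,J_d)$ of generalized Jacobi matrices, whose outermost entries $a_l$ are positive. Let $J^\tau$ be the tuple of $\tau$, let $K=J-J^\tau$ and let $G(x)=x-1-\log x$. Theorems \ref{thLDP} and \ref{thSR} state that $\Phi\sn$ satisfies an LDP, and that its rate function has the two expressions
\begin{multline}\label{intro}
\tr\Big[V(J)-V(J^\tau)-\tfrac{d}{dt}\big|_{t=0}V(J^\tau+tK)\Big]+2\sum_l G\Big(\frac{a_l}{a_l^\tau}\Big)\\
=-\tau\Big(\log\frac{d\Phi_{ac}}{d\tau}\Big)+\sum_j\Fc(y^j).
\end{multline}
The outliers $y^j$ are no longer real numbers but irreducible tuples of operators, and each of them has a positive cost $\Fc(y^j)$. As in the Killip--Simon theorem, \eqref{intro} gives a spectral characterization of the Hilbert--Schmidt Jacobi perturbations of $J^\tau$. For the Gaussian potential, $J^\tau$ is the free semicircular system.

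We draw two kinds of consequences. First, every self-adjoint polynomial in $X$ and in finite-rank spikes satisfies an LDP for its largest eigenvalues, and for its spectral measure in a direction which may or may not be aligned with the spikes (Theorem \ref{thpoly}). These rate functions are infima of \eqref{intro}. Second, for a real linear combination $\sum_i\theta_iX_i$ with $|\theta|=1$, the infima can be computed by comparing the two sides of \eqref{intro} (Theorem \ref{thlin}). The limiting eigenvalue density is $\frac1{2\pi}\rho(x)\sqrt{(x-\alpha)(\beta-x)}$, where $\rho$ is positive and real analytic on the whole line, and the rate function of the largest eigenvalue is
\[
\int_\beta^x\rho(t)\sqrt{(t-\alpha)(t-\beta)}\,dt\qquad(x\ge\beta).
\]
Thus the limiting density alone determines this rate function, even when the model is not solvable.

The closest earlier work is that of Austin \cite{Au1,Au2}. For independent Haar unitary matrices, he proved an LDP for the analog of $\Phi\sn$, and he split its rate function into a Fuglede--Kadison determinant and an additive ``zeroth-order entropy''. Our treatment of the right-hand side of \eqref{intro} follows his ideas. His LDP rests on the independence of generalized Verblunsky coefficients, and such independence is lost when the matrices interact. We replace it by log-concavity, which Krishnapur, Rider and Vir\'ag \cite{KRV} exploited for $d=1$ to study edge fluctuations.

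Large deviations of the largest eigenvalue are known for one-matrix models \cite{BDG,AGZ}, and for several models built from independent ingredients, such as sharp sub-Gaussian Wigner matrices \cite{GH}, sums of invariant matrices \cite{GMa,MP} and Gaussian Kronecker matrices \cite{GHR}. For interacting matrices, Guionnet and Shlyakhtenko \cite{GS} proved the convergence of norms and the connectedness of spectra under an operator convexity assumption, and Figalli and Guionnet \cite{FG} proved local universality for small interactions. To our knowledge, neither an LDP at scale $n$ nor the analyticity of the density was known for general uniformly convex interactions.

Let us point out what remains implicit. The cost $\Fc(y)$ of a general outlier is given by the coefficient formula \eqref{Fcoeff}. We obtain a closed form only for the total cost of the outliers created by an additive spike (Theorem \ref{thadd}). For nonlinear polynomials and for misaligned spikes, we do not solve the variational problems.

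The paper is organized as follows. Section \ref{snot} presents the model. Section \ref{srecap} describes the two encodings of a state, by coefficients and by spectral data. Section \ref{sLDP} contains the LDP and the sum rule. Spiked models are treated in Section \ref{spert} and linear combinations in Section \ref{slin}. Two technical lemmas are proved in an appendix.

\section{Notations}\label{snot}

Let $\Pc$ be the algebra of complex polynomials in $d\ge1$ noncommuting self-adjoint variables $x_1,\dots,x_d$. A \emph{tuple} $Y$ is a family of $d$ bounded self-adjoint operators on a separable Hilbert space. We set $\|Y\|=\max_i\|Y_i\|$ and $\|Y\|_2^2=\sum_i\tr Y_i^2$. Scalar products are linear in the second variable, and $(e_k)$ is the canonical basis of $\C^n$ or of $\ell^2$. A sequence of events $\Omega_n$ is \emph{negligible} if $\frac1n\log\PP(\Omega_n)\to-\infty$.

\medskip
\noindent{\bf The model.}
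Let $\mathbb H_n$ be the space of Hermitian $n\times n$ matrices. We fix $V=V^*\in\Pc$ and $c>0$ such that
\begin{equation}\label{convex}
X\mapsto \tr V(X)-\tfrac c2\|X\|_2^2\quad\text{is convex on $\mathbb H_n^d$ for every $n$.}
\end{equation}
The random tuple $X$ has law $\mathcal Z_n^{-1}\exp(-n\tr V(X))\,dX$ on $\mathbb H_n^d$.

A first example is $\sum_iV_i(x_i)+\sum_{i,j}A_{ij}x_ix_j$, where the $V_i$ are convex and $A$ is real symmetric positive definite. A second one is $Q+C(S+S^2)$, where $S=\sum_ix_i^2$, $Q$ is any self-adjoint polynomial of degree at most four, and $C$ is large. Indeed, the Hessian of $\tr(S+S^2)$ in the direction $H$ is at least $2\|H\|_2^2+4\sum_{i,j}\|X_iH_j\|_2^2$, which controls that of $\tr Q$ by the Cauchy--Schwarz inequality.

We denote by $\xi_i\in\Pc$ the cyclic derivatives of $V$, so that $\xi(X)=(\xi_i(X))_i$ is the gradient of $\tr V$.

We will use Gaussian concentration \cite{BL} in the following form. If a probability measure on an open convex subset of a Euclidean space has density $e^{-H}$, with $H-\frac{cn}2|\cdot|^2$ convex, then every $1$-Lipschitz function $f$ satisfies
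\begin{equation}\label{conc}
\PP(|f-\EE f|\ge t)\le 2e^{-cnt^2/2}.
\end{equation}
The next lemma is of a standard kind \cite{GMS,GS,Je}. Since the hypotheses vary in the literature, we prove it in the Appendix.

\begin{lemma}\label{LLN}
\begin{enumerate}
\item There are $c_0,R_0>0$ such that $\PP(\|X\|>R)\le e^{-c_0nR^2}$ for all $n$ and all $R\ge R_0$.
\item There is a tracial state $\tau$ on $\Pc$ such that $\{|\frac1n\tr P(X)-\tau(P)|>\eta\}$ is negligible for all $P\in\Pc$ and $\eta>0$.
\item Define linear maps $D_i:\Pc\to\Pc$ on monomials by $D_iw=\sum_{w=w'x_iw''}\tau(w'')w'$. Then $\tau(P\xi_i)=\tau(D_iP)$ for all $P\in\Pc$.
\end{enumerate}
\end{lemma}

Let $L$ be the tuple of left multiplications by $x_1,\dots,x_d$ on $L^2(\tau)$. By (1), $\|L\|\le R_0$. It generates a von Neumann algebra $\vN$ on which $\tau$ is a faithful trace. We write $\tau_r=\tr\otimes\tau$ on $M_r(\Pc)$ and on $M_r(\vN)$. By polynomial approximation on $\{\|X\|\le R\}$, with $R$ arbitrarily large, the events
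\begin{equation}\label{negl}
\big\{\big|\tfrac1n\tr f(A(X))-\tau_r(f(A(L)))\big|>\eta\big\}
\end{equation}
are negligible for $A=A^*\in M_r(\Pc)$, $f$ continuous and $\eta>0$.

\medskip
\noindent{\bf Spectral states.}
As in \cite{NR}, it is useful to allow several reference vectors. For a tuple $Y$ and vectors $u=(u_1,\dots,u_r)$, set
\[
\Phi_{Y,u}(P)=\big(\langle u_p,P(Y)u_q\rangle\big)_{p,q\le r}\qquad(P\in\Pc).
\]
Such a map $\Phi$ is equivalent to the positive functional $\hat\Phi(A)=\sum_{p,q}\langle u_p,A_{pq}(Y)u_q\rangle$ on $M_r(\Pc)$. It has a realization $(Y,u)$ in which the family $u$ is cyclic, and this realization is unique up to unitary equivalence.

Let $\Mc_r$ be the set of all the maps $\Phi_{Y,u}$, with the metrizable topology of pointwise convergence, that is, of convergence of moments. Let $\Mc_{r,1}$ be the subset of \emph{states}, defined by $\Phi(1)=\one$. The states which have a realization with $\|Y\|\le R$ form a compact set. Our object of study is
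\[
\Phi\sn=\Phi_{X,(e_1,\dots,e_r)}\in\Mc_{r,1},
\]
which is exponentially tight by Lemma \ref{LLN}.

Let $g$ be an $n\times r$ matrix of independent centered complex Gaussian variables with variance $1/n$, independent of $X$. In the polar decomposition $g=u(g^*g)^{1/2}$, the frame $u$ is Haar distributed and independent of $g^*g$. We have
\begin{equation}\label{polar}
\Phi_{X,g}=(g^*g)^{1/2}\,\Phi_{X,u}\,(g^*g)^{1/2},
\end{equation}
where $g^*g\to\one$ in probability, and $\Phi_{X,u}$ has the law of $\Phi\sn$ by unitary invariance. Given $X$, the matrix $\Phi_{X,g}(P)$ has mean $\frac1n\tr P(X)\one$ and variance $O(\|P(X)\|^2/n)$. Hence
\begin{equation}\label{LLNstate}
\Phi\sn\to\tau\one\quad\text{in probability.}
\end{equation}

\section{Recap on orthogonal polynomials and spectral theory}\label{srecap}

\subsection{Jacobi tuples}
The following construction is a form of the three-term recursion in noncommuting variables, see \cite{BC}. Fix $r\ge1$ and set
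\[
\sigma(i,k)=r+d(k-1)+i\qquad(1\le i\le d,\ k\ge1).
\]
This is a bijection onto $\{r+1,r+2,\dots\}$, and $\sigma(i,k)>k$. It numbers the vertices of $r$ rooted $d$-ary trees generation after generation, $\sigma(i,k)$ being the $i$-th child of $k$.

Let $\Ec$ be the real vector space of families $K=(K_1,\dots,K_d)$ of infinite Hermitian matrices such that, whenever $l=\sigma(i,k)$,
\begin{equation}\label{pattern}
(K_i)_{jk}=0\quad\text{for } j>l,\qquad a_l(K):=(K_i)_{lk}\in\R .
\end{equation}
We call $((K_i)_{jk})_{k\le j\le l}$ the $l$-th \emph{block} of coordinates of $K$. The blocks determine $K$, and $K^{[m]}$ denotes the element obtained by setting to zero the blocks with $l>m$. Let $\Ec_0$ be the subspace of finitely supported elements, and $\Ec_2$ the Hilbert space $\{K\in\Ec:\|K\|_2<\infty\}$. A \emph{Jacobi tuple} with $r$ roots is a bounded $J\in\Ec$ with all $a_l(J)>0$. For $d=r=1$, it is a usual Jacobi matrix.

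Given a state $\Phi=\Phi_{Y,u}$, set $v_p=u_p$ for $p\le r$. For $l=\sigma(i,k)$ in increasing order, let $a_lv_l$ be the component of $Y_iv_k$ orthogonal to $v_1,\dots,v_{l-1}$, with $a_l>0$ and $\|v_l\|=1$. If this component vanishes at some step, the algorithm stops and $\Phi$ is called \emph{degenerate}. Otherwise the matrices $J_i=(\langle v_j,Y_iv_k\rangle)_{j,k}$ form a Jacobi tuple, and $(J,(e_1,\dots,e_r))$ is the cyclic realization of $\Phi$. This is a bijection between nondegenerate states and Jacobi tuples, and we identify the two. We need two elementary facts.

\begin{itemize}
\item[(J1)] Each block is a continuous function of finitely many moments, where it is defined. By \eqref{pattern}, each entry of $P(J)$, and in particular each moment, is a polynomial in finitely many coordinates. Let $O_{m,\delta}(J)$ be the set of states for which the algorithm completes step $m$ and returns blocks at distance less than $\delta$ from those of $J$ up to that step. These sets therefore form a base of neighborhoods of $J$.
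\item[(J2)] For $\Phi=\diag(\phi_1,\dots,\phi_r)$, the algorithm runs separately on the $r$ trees. So $\Phi$ is nondegenerate if and only if all the $\phi_p$ are, and its Jacobi tuple is then the direct sum of theirs.
\end{itemize}

\subsection{Lebesgue decomposition and outliers}
We refer to \cite{Di,Ta} for the operator algebraic facts below. A tuple is \emph{singular} if it has no nonzero bounded intertwiner with $L$. Every tuple splits uniquely as $Y=Y^{ac}\oplus Y^s$, where $Y^{ac}$ is contained in a multiple of $L$ and $Y^s$ is singular. Accordingly $\Phi=\Phi_{ac}+\Phi_s$, and
\[
\hat\Phi_{ac}(A)=\tau_r(hA(L))\quad\text{with }0\le h\in L^1(M_r(\vN),\tau_r).
\]
For a state $\Phi$ we set
\[
\Kc(\tau\,|\,\Phi)=-\tau_r(\log h)\in[0,\infty].
\]
This is minus the logarithm of the Fuglede--Kadison determinant of $h$. For $d=r=1$, it is the reversed Kullback--Leibler divergence of \eqref{scalar}.

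The von Neumann algebra generated by $L\oplus Y^s$ contains $\vN\oplus0$. By the Kaplansky density theorem, for each $b\in M_r(\vN)$ there are $B_k\in M_r(\Pc)$ such that
\begin{equation}\label{Kap}
B_k(L)\to b,\qquad B_k(Y^s)\to0,\qquad\text{boundedly and $*$-strongly.}
\end{equation}
In particular, the cyclic realization of $\Phi$ is the direct sum of those of $\Phi_{ac}$ and $\Phi_s$.

A tuple $Y$ is \emph{tempered} if $\|P(Y)\|\le\|P(L)\|$ for all $P\in\Pc$. An \emph{outlier} is an irreducible tuple which is not tempered. Outliers are singular. Let $\Sr_r$ be the set of states whose cyclic realization satisfies
\[
\|P(Y)\|_{\rm ess}\le\|P(L)\|\quad\text{for all }P\in\Pc,
\]
where $\|\cdot\|_{\rm ess}$ is the norm modulo compact operators. For such a state, the ideal of $C^*(L\oplus Y)$ made of the elements which vanish on $L^2(\tau)$ acts by compact operators. The structure theorem for algebras of compact operators then gives
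\begin{equation}\label{decomp}
Y=Y^{ac}\oplus Y^{t}\oplus\bigoplus_jy^j ,
\end{equation}
where $Y^t$ is singular and tempered, and the $y^j$ form an at most countable family of outliers. They are the \emph{outliers of $\Phi$}, counted with multiplicity. For $d=r=1$, they are the atoms outside the support of the equilibrium measure.

\section{LDP and sum rule}\label{sLDP}

\subsection{Coefficient side}
We start with a multi-matrix version of the tridiagonal model \cite{DE,KRV}, proved in the Appendix. Let $\Cc_n$ be the convex cone of the elements of $\mathbb H_n^d$ which satisfy \eqref{pattern} and $a_l>0$ for $r<l\le n$. Let $J\sn$ be a random element of $\Cc_n$ with density proportional to
\begin{equation}\label{density}
\exp(-n\tr V(J))\prod_{l=r+1}^na_l(J)^{2(n-l)+1}.
\end{equation}

\begin{lemma}\label{model}
If a measurable function $f$ on $\mathbb H_n^d$ is invariant under conjugation by the unitary matrices which fix $e_1,\dots,e_r$, then $f(X)$ and $f(J\sn)$ have the same law.
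\end{lemma}

We will see that $\tau\one$ is nondegenerate. Let $J^\tau$ be its Jacobi tuple, which is unitarily equivalent to $L^{\oplus r}$, and let $a_l^\tau=a_l(J^\tau)$. For $K\in\Ec_2$ set
\[
\Bc(K)=\tr\Big[V(J^\tau+K)-V(J^\tau)-\tfrac{d}{dt}\big|_{t=0}V(J^\tau+tK)\Big].
\]
Every term in the expansion of the bracket contains at least two factors $K_i$. So $\Bc$ is a continuous polynomial on $\Ec_2$. Define
\begin{equation}\label{rate}
\Ic(J)=\Bc(J-J^\tau)+2\sum_{l>r}G\big(a_l(J)/a_l^\tau\big)
\end{equation}
if $J$ is a Jacobi tuple with $J-J^\tau\in\Ec_2$, and $\Ic=\infty$ at all other states.

\begin{theorem}\label{thLDP}
Assume \eqref{convex}. The state $\tau\one$ is nondegenerate, and $(\Phi\sn)$ satisfies the LDP in $\Mc_{r,1}$ at scale $n$ with good rate function $\Ic$. Moreover:
\begin{enumerate}
\item $\Ic(J)\ge\frac c2\|J-J^\tau\|_2^2$ for every Jacobi tuple $J$;
\item $\inf_la_l^\tau>0$, and $\Ic(J)$ is finite if and only if $J-J^\tau\in\Ec_2$.
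\end{enumerate}
\end{theorem}

\begin{proof}
Set
\[
I^-(\Phi)=\sup_{O\ni\Phi}\Big(-\limsup_n\frac1n\log\PP(\Phi\sn\in O)\Big),
\]
where $O$ runs over open sets, and define $I^+\ge I^-$ in the same way with $\liminf$. Both functions are nonnegative and lower semicontinuous. By exponential tightness and \cite[Theorem 4.1.11]{DZ}, it suffices to prove $I^-=I^+=\Ic$. By Lemma \ref{model}, we may take for $\Phi\sn$ the state of $J\sn$.

\medskip
A) Degenerate states. Suppose that the algorithm stops at step $l$ for $\Phi$. Given $\eps>0$, on a small neighborhood of $\Phi$ it returns $a_l\le\eps$. Adding $1$ to $a_l$ is a perturbation of rank two, which changes $\tr V$ by at most a constant $C_R$ on $\{\|J\|\le R\}$. Comparing the values of \eqref{density} before and after this translation, we get
\[
\PP\big(a_l(J\sn)\le\eps,\ \|J\sn\|\le R\big)\le e^{nC_R}\eps^{2(n-l)+1}.
\]
Letting $\eps\to0$ and then $R\to\infty$ gives $I^-(\Phi)=\infty$. Since $I^\pm(\tau\one)=0$ by \eqref{LLNstate}, the state $\tau\one$ is nondegenerate.

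\medskip
B) Effect of a spike. Let $K\in\Ec_0$. Every term in the expansion of $V(J+K)-V(J)$ contains a finitely supported factor. By (J1), its trace is a polynomial in finitely many coordinates of $J$, and the same polynomial serves on $\Cc_n$ for all large $n$. When $J$ and $J+K$ are Jacobi tuples, set
\[
\Delta_K(J)=\tr\big[V(J+K)-V(J)\big]-2\sum_l\log\frac{a_l(J+K)}{a_l(J)} .
\]
Take $m$ large and $\delta$ small, and let $A\subset\Cc_n$ be a Borel set whose states lie in $O_{m,\delta}(J)$. Translation by $K$ in \eqref{density} gives
\begin{equation}\label{shift}
\PP(J\sn\in A+K)=\PP(J\sn\in A)\exp\big(-n\Delta_K(J)+O(n\delta)+O(1)\big),
\end{equation}
with constants depending only on $J$, $K$ and $V$. This translation maps the event $\{\Phi\sn\in O_{m,\delta}(J)\}$ onto $\{\Phi\sn\in O_{m,\delta}(J+K)\}$. Hence
\begin{equation}\label{cocycle}
I^\pm(J+K)=I^\pm(J)+\Delta_K(J).
\end{equation}

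In particular $\Delta_{tK}(J^\tau)\ge0$ for all small real $t$. Its derivative at $t=0$ must vanish, that is,
\begin{equation}\label{string}
\sum_i\tr\big(\xi_i(J^\tau)K_i\big)=2\sum_l\frac{a_l(K)}{a_l^\tau}\qquad(K\in\Ec_0).
\end{equation}
If $a_l(K)=1$ is the only nonzero coordinate of $K$, this gives $1/a_l^\tau\le\|\xi(L)\|$. Since $G(x)=O((x-1)^2)$ near $1$, assertion (2) follows.

\medskip
C) Hilbert--Schmidt perturbations. Let $J=J^\tau+K$ be a Jacobi tuple with $K\in\Ec_2$, and write $a_l=a_l(J)$. Both $J^\tau+K^{[m]}$ and $J-K^{[m]}$ are Jacobi tuples. By \eqref{string},
\begin{align*}
\Delta_{K^{[m]}}(J^\tau)&=\Bc(K^{[m]})+2\sum_{r<l\le m}G(a_l/a_l^\tau),\\
\Delta_{K^{[m]}}(J-K^{[m]})&=\Bc(K)-\Bc(K-K^{[m]})+2\sum_{r<l\le m}G(a_l/a_l^\tau).
\end{align*}
Both quantities tend to $\Ic(J)$ as $m\to\infty$. By \eqref{cocycle}, the first one equals $I^+(J^\tau+K^{[m]})$, so that $I^+(J)\le\Ic(J)$ by lower semicontinuity. The second one is at most $I^-(J)$, because $I^-(J-K^{[m]})\ge0$. Hence $I^\pm(J)=\Ic(J)$.

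\medskip
D) Other perturbations. Let $J=J^\tau+K$ be any Jacobi tuple. The density \eqref{density} is $cn$-uniformly log-concave on $\Cc_n$, so \eqref{conc} applies to the linear form $f(Y)=\sum_i\tr(K_i^{[m]}Y_i)$, whose Lipschitz constant is $\|K^{[m]}\|_2$. By \eqref{LLNstate} and (J1), $f(J\sn)\to f(J^\tau)$ in probability, and then $\EE f(J\sn)\to f(J^\tau)$ by \eqref{conc}. Since $f(J)-f(J^\tau)=\|K^{[m]}\|_2^2$, we obtain $I^-(J)\ge\frac c2\|K^{[m]}\|_2^2$. Letting $m\to\infty$ shows that $I^-(J)=\infty$ when $K\notin\Ec_2$, and proves (1).
\end{proof}

\subsection{Measure side and sum rule}
For an open set $O\subset\Mc_q$, consider the event
\[
\Ac_n(O)=\{\Phi_{X,v}\in O\ \text{ for some }v\in(\C^n)^q\}.
\]
The \emph{cost} of a tuple $Y$ is
\begin{equation}\label{cost}
\Fc(Y)=\sup\Big(-\limsup_n\frac1n\log\PP(\Ac_n(O))\Big),
\end{equation}
where the supremum is over all $q$ and all open sets $O\subset\Mc_q$ containing some $\Phi_{Y,u}$. It measures how unlikely it is that $X$ contains an approximate copy of $Y$. Up to its sign, it is the analog of the zeroth-order entropy of \cite{Au2}.

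\begin{theorem}\label{thSR}
Assume \eqref{convex} and let $\Phi\in\Mc_{r,1}$. If $\Phi\notin\Sr_r$, then $\Ic(\Phi)=\infty$. If $\Phi\in\Sr_r$ has outliers $(y^j)$, then
\begin{equation}\label{sumrule}
\Ic(\Phi)=\Kc(\tau\,|\,\Phi)+\sum_j\Fc(y^j)
\end{equation}
in $[0,\infty]$. Moreover:
\begin{enumerate}
\item if $y$ is an outlier, $u$ is a unit vector of its space and $0<t<1$, then
\begin{equation}\label{Fcoeff}
\Fc(y)=\Ic\big((1-t)\tau+t\Phi_{y,u}\big)+\log(1-t)>0;
\end{equation}
\item $\Phi$ is the state of a Jacobi tuple $J$ with $J-J^\tau$ Hilbert--Schmidt if and only if $\Phi\in\Sr_r$, $\tau_r(\log h)>-\infty$ and $\sum_j\Fc(y^j)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(Y,u)$ be the cyclic realization of $\Phi$. The main point is the identity
\begin{equation}\label{KF}
\Ic(\Phi)=\Kc(\tau\,|\,\Phi)+\Fc(Y^s),
\end{equation}
valid for every state. We prove it by conditioning on $X$, as in \cite{Au1,Au2}. By \eqref{polar} and Theorem \ref{thLDP},
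\begin{equation}\label{local}
\Ic(\Phi)=\sup_{O\ni\Phi}\Big(-\limsup_n\frac1n\log\PP(\Phi_{X,g}\in O)\Big),
\end{equation}
where $O$ is now open in $\Mc_r$. We view $g$ as a vector of $\C^{rn}$ with density proportional to $e^{-n\|g\|^2}$, so that $\hat\Phi_{X,g}(A)=\langle g,A(X)g\rangle$.

\medskip
A) Elementary properties of the cost.
\begin{itemize}
\item[(F1)] The cost does not increase under restriction to a reducing subspace. The cost of a countable direct sum is the supremum of the costs of its finite partial sums.
\item[(F2)] If $u$ is cyclic, the supremum in \eqref{cost} may be restricted to neighborhoods of $\Phi_{Y,u}$.
\item[(F3)] A tempered tuple has cost zero.
\end{itemize}
Property (F1) follows from the continuity of $u\mapsto\Phi_{Y,u}$. For (F2), an open set $O$ which contains some $\Phi_{Y,u'}$ also contains $\Phi_{Y,Q(Y)u}$ for some rectangular matrix $Q$ of polynomials. The map $\Phi_{Z,v}\mapsto\Phi_{Z,Q(Z)v}$ is continuous. The preimage $O'$ of $O$ is thus a neighborhood of $\Phi_{Y,u}$, and $\Ac_n(O')\subset\Ac_n(O)$.

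By (F2) and \eqref{LLNstate}, $\Fc(L^{\oplus k})=0$ for all $k$. If $Z$ is tempered, $\hat\Phi_{Z,v}$ is a positive functional on $M_q(C^*(L))$, hence a pointwise limit of finite sums of vector functionals. So every neighborhood of $\Phi_{Z,v}$ contains some $\Phi_{L^{\oplus k},v'}$, which gives (F3).

\medskip
B) Lower bound in \eqref{KF}. Let $A=\eps+B^*B$ with $B\in M_r(\Pc)$ and $\eps>0$. Let $O$ be a neighborhood of $\Phi$ on which $\hat\Psi(A-1)<\hat\Phi(A)-r+\eta$. Given $X$, the mean of $e^{-n\langle g,(A(X)-1)g\rangle}$ is $1/\det A(X)$. By Markov's inequality,
\[
\PP(\Phi_{X,g}\in O\mid X)\le 1_{\Ac_n(O)}\,\frac{e^{n(\hat\Phi(A)-r+\eta)}}{\det A(X)} .
\]
By \eqref{negl}, $\frac1n\log\det A(X)\ge\tau_r(\log A(L))-\eta$ outside a negligible event. Shrinking $O$ and using \eqref{local} and (F2), we get
\[
\Ic(\Phi)\ge\Fc(Y)+\tau_r(\log A(L))+r-\hat\Phi(A).
\]
Now take $B=B_k$ as in \eqref{Kap}, with $b=(h+\eps)^{-1/2}$. Then
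\begin{align*}
\hat\Phi(A)&\to\eps r+\tau_r\big(h(h+\eps)^{-1}\big)\le\eps r+r,\\
\tau_r(\log A(L))&\to\tau_r\big(\log(\eps+(h+\eps)^{-1})\big)\ge-\tau_r(\log(h+\eps)).
\end{align*}
Letting $\eps\to0$ and using (F1) gives $\Ic(\Phi)\ge\Kc(\tau\,|\,\Phi)+\Fc(Y^s)$.

\medskip
C) Upper bound in \eqref{KF}. We may assume that the right-hand side is finite. Fix $\eta>0$ and a finite set $\mathcal T\subset M_r(\Pc)$ containing $1$, and set
\[
O=\{\Psi:\max_{\mathcal T}|\hat\Psi-\hat\Phi|<4\eta\},\qquad
O_s=\{\Psi:\max_{\mathcal T}|\hat\Psi-\hat\Phi_s|<\eta\}.
\]
Applying \eqref{Kap} with $b=\min(h,1/\eps)^{1/2}$ and $\eps$ small, we find $H=\eps+B^*B\in M_r(\Pc)$ such that
\[
\max_{A\in\mathcal T}|\tau_r(HA)-\hat\Phi_{ac}(A)|<\eta,\qquad\tau_r(\log H(L))>\tau_r(\log h)-\eta .
\]
Let $\Omega_n$ be the part of $\Ac_n(O_s)$ on which $\|X\|\le R$ and
\[
\max_{A\in\mathcal T}\big|\tfrac1n\tr(HA)(X)-\tau_r(HA)\big|<\eta,\qquad
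\tfrac1n\log\det H(X)>\tau_r(\log h)-2\eta .
\]
For $R$ large, Lemma \ref{LLN} and \eqref{negl} give $\limsup_n\frac1n\log\PP(\Omega_n)\ge-\Fc(Y^s)$.

Fix $X\in\Omega_n$ and $v$ with $\Phi_{X,v}\in O_s$. Note that $\|v\|^2\le r+\eta$. With $g'=v+H(X)^{1/2}g$, a change of variables gives
\[
\PP(\Phi_{X,g}\in O\mid X)=\det H(X)\ \EE\big[e^{n\|g\|^2-n\|g'\|^2}1_{\{\Phi_{X,g'}\in O\}}\mid X\big].
\]
For $A\in\mathcal T$, the conditional mean of $\hat\Phi_{X,g'}(A)$ is $\hat\Phi_{X,v}(A)+\frac1n\tr(HA)(X)$, which is within $3\eta$ of $\hat\Phi(A)$. Its conditional variance is $O(1/n)$, uniformly on $\Omega_n$. So for $n$ large, with conditional probability at least $1/2$, we have $\|g\|^2\ge r-\eta$ and $\Phi_{X,g'}\in O$. The latter implies $\|g'\|^2\le r+4\eta$. Hence
\[
\PP(\Phi_{X,g}\in O)\ge\tfrac12\,e^{-n(\Kc(\tau|\Phi)+7\eta)}\,\PP(\Omega_n).
\]
With \eqref{local}, this proves \eqref{KF}.

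\medskip
D) Additivity. Let $Z^1,\dots,Z^q$ be singular tuples with cyclic unit vectors $u_1,\dots,u_q$, and let $\phi_p=\frac12(\tau+\Phi_{Z^p,u_p})$. By (J2) and \eqref{rate}, we have $\Ic(\diag(\phi_1,\dots,\phi_q))=\sum_p\Ic(\phi_p)$. Applying \eqref{KF} on both sides and subtracting $q\log2$, we find
\begin{equation}\label{additive}
\Fc\Big(\bigoplus_pZ^p\Big)=\sum_p\Fc(Z^p).
\end{equation}
Every tuple is a direct sum of cyclic ones. By (F1), \eqref{additive} therefore holds for any countable family of singular tuples.

\medskip
E) Conclusion. If $\Ic(\Phi)<\infty$, then $P(J)-P(J^\tau)$ is compact for all $P$, so that $\Phi\in\Sr_r$. For $\Phi\in\Sr_r$, the sum rule \eqref{sumrule} follows from \eqref{KF}, \eqref{decomp}, \eqref{additive} and (F3).

The equality in \eqref{Fcoeff} is a case of \eqref{KF}. The Jacobi tuple $J^t$ of $(1-t)\tau+t\Phi_{y,u}$ is unitarily equivalent to $L\oplus y$. If $\Fc(y)$ were zero, Theorem \ref{thLDP}(1) would give $\|J^t-J^\tau\|\to0$ as $t\to0$, and $y$ would be tempered. This proves (1). Assertion (2) follows from Theorem \ref{thLDP}(2).
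\end{proof}

\begin{remark}
For $V=\frac12\sum_ix_i^2$, the tuple $J^\tau$ is made of $r$ copies of the semicircular system on the full Fock space. Thus $a_l^\tau=1$ and all its other coordinates vanish. The sum rule reads
\[
\frac12\sum_{i,k}(J_i)_{kk}^2+\sum_{i,k}\ \sum_{k<j<\sigma(i,k)}|(J_i)_{jk}|^2+\sum_{l>r}G(a_l^2)
=-\tau_r(\log h)+\sum_j\Fc(y^j).
\]
For $d=r=1$, the middle sum is empty and the left-hand side is that of \cite{KS}. For every $d$ and $V$, the tempered singular part and the weights of the outliers do not enter \eqref{sumrule}, except through the normalization of $\Phi$.
\end{remark}

\section{LDP for perturbations}\label{spert}

\subsection{Additive perturbations}
Let $\Theta=(\Theta_1,\dots,\Theta_d)\in\mathbb H_r^d$, completed by zeros to a tuple of any larger size. The next result extends to our models the LDPs of \cite{NR} for additive spikes. With $\Theta_i^T$ denoting the transpose, set
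\[
S_\Theta=1-\sum_i\Theta_i^T\otimes\xi_i+\sum_{i,j}\Theta_i^T\Theta_j^T\otimes D_j\xi_i\ \in M_r(\Pc).
\]

\begin{theorem}\label{thadd}
Assume \eqref{convex}. The spectral state of $(X+\Theta,(e_1,\dots,e_r))$ satisfies the LDP at scale $n$. Its good rate function is $J\mapsto\Ic(J-\Theta)$, and is infinite at degenerate states. Moreover:
\begin{enumerate}
\item the unique minimizer $J^\tau+\Theta$ has density $h=S_\Theta(L)^{-1}$;
\item its outliers satisfy
\[
\sum_j\Fc(y^j)=\tr\big[V(J^\tau+\Theta)-V(J^\tau)\big]-\tau_r\big(\log S_\Theta(L)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The moments of $X+\Theta$ are polynomials in those of $X$, and conversely. The algorithm of Section \ref{srecap} produces the same vectors $v_l$ for both tuples. So the LDP follows from the contraction principle.

(1) We realize $J^\tau+\Theta$ on $L^2(\tau)\otimes\C^r$ as $Y_j=L_j\otimes\one+\iota\Theta_j\iota^*$, where $\iota z=1\otimes z$. Its state is $\Phi(P)=\iota^*P(Y)\iota$. For $Q\in\Pc$ and $z\in\C^r$, set
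\[
T(Q,z)=Q\otimes z-\sum_i(Q\xi_i-D_iQ)\otimes\Theta_iz .
\]
Lemma \ref{LLN}(3) gives $\iota^*T(Q,z)=\tau(Q)z$. Since $D_i(x_jQ)=x_jD_iQ+\delta_{ij}\tau(Q)$, it follows that $T(x_jQ,z)=Y_jT(Q,z)$. Hence
\[
\iota^*P(Y)\,T(1,z)=\tau(P)z,\qquad T(1,z)=\iota z-\sum_i\xi_i\otimes\Theta_iz .
\]
Telescoping $w(Y)-w(L\otimes\one)$ for a monomial $w$, we also find
\[
Q\otimes z=Q(Y)\iota z-\sum_j(D_jQ)(Y)\,\iota\Theta_jz .
\]
The last two displays give
\[
\Phi(P)-\sum_i\Phi(P\xi_i)\Theta_i+\sum_{i,j}\Phi(P\,D_j\xi_i)\Theta_j\Theta_i=\tau(P)\one .
\]
As $\hat\Phi(M\otimes P)=\tr(M^T\Phi(P))$, this means that $\hat\Phi(AS_\Theta)=\tau_r(A)$ for all $A\in M_r(\Pc)$. By \eqref{Kap}, $\tau_r(hbS_\Theta(L))=\tau_r(b)$ for all $b\in M_r(\vN)$, so that $S_\Theta(L)h=1$.

(2) Since $a_l(\Theta)=0$ for all $l$, \eqref{string} gives $\Ic(J^\tau+\Theta)=\tr[V(J^\tau+\Theta)-V(J^\tau)]$. It remains to apply \eqref{sumrule}.
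\end{proof}

\begin{remark}
For the Gaussian potential and $d=r=1$, we have $S_\theta=1-\theta x+\theta^2$. We recover the free Meixner density of \cite{NR}.
\end{remark}

\subsection{Polynomial models and extreme eigenvalues}
Let $P$ be a self-adjoint polynomial in $x_1,\dots,x_d$ and in further noncommuting variables $\pi_{pq}=\pi_{qp}^*$, with $p,q\le r$. For a tuple $Y$ given with at least $r$ orthonormal vectors $u_p$, let $P[Y]$ be the operator obtained by substituting $Y_i$ for $x_i$ and $u_pu_q^*$ for $\pi_{pq}$. For matrices we take $u_p=e_p$. We study
\[
M_n=P[X],
\]
with eigenvalues $\lambda_1(M_n)\ge\lambda_2(M_n)\ge\cdots$. This includes the additive and the multiplicative finite-rank perturbations of any self-adjoint polynomial in $X$.

Let $P_0\in\Pc$ be obtained by setting all $\pi_{pq}=0$, and let $\beta_P=\max\spec P_0(L)$. If $J$ has at least $r$ roots and $\Ic(J)<\infty$, then $P[J]$ is a compact perturbation of $P_0(J^\tau)$, so its spectrum above $\beta_P$ is discrete. We fix $N\ge1$ and denote by $\Lambda(J)\in\R^N$ the list of its $N$ largest eigenvalues above $\beta_P$, with multiplicities, completed by $\beta_P$ if there are fewer than $N$. By the min-max principle, $\Lambda$ is continuous for the operator norm.

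\begin{theorem}\label{thpoly}
Assume \eqref{convex}.
\begin{enumerate}
\item Let $e$ be a fixed unit vector in the span of $e_1,\dots,e_r$. The spectral measure of $(M_n,e)$ satisfies the LDP at scale $n$ for the weak topology, with good rate function
\[
\mu\mapsto\inf\{\Ic(J):\ J\text{ has $r$ roots and }(P[J],e)\text{ has spectral measure }\mu\}.
\]
\item The vector $(\lambda_j(M_n))_{j\le N}$ satisfies the LDP at scale $n$, with good rate function
\[
\Jc(t)=\lim_{\delta\downarrow0}\ \inf\{\Ic(J):\ J\text{ has $r+N$ roots and }|\Lambda(J)-t|_\infty<\delta\}.
\]
\item If $P=P_0$ and $N=1$, then for $t>\beta_P$,
\[
\Jc(t)=\lim_{\delta\downarrow0}\ \inf\{\Fc(y):\ y\text{ is an outlier and }|\max\spec P(y)-t|<\delta\}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The moments of the spectral measure of $(P[Y],e)$ are polynomials in the moments of $\Phi_{Y,u}$. Convergence of moments to those of a compactly supported measure implies weak convergence. So the contraction principle applies.

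\medskip
(2) The vector is exponentially tight by Lemma \ref{LLN}, so local bounds suffice.

\medskip
A) Upper bound. The rank of $M_n-P_0(X)$ is bounded. Since $\tau$ is faithful, $\beta_P$ belongs to the support of the law of $P_0(L)$. By \eqref{negl}, the event $\{\lambda_N(M_n)\le\beta_P-\delta\}$ is therefore negligible. So we may assume that all $t_j\ge\beta_P$. Let
\[
\Omega_n=\{|\lambda_j(M_n)-t_j|\le\delta\text{ for all }j\le N\}.
\]

We first make the top eigenvectors visible to the spectral state, at a small cost. Let $F$ be the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_N$. Let $F'$ be an $N$-dimensional subspace of $\{e_1,\dots,e_r\}^\perp$ containing the projection of $F$. Let $\Gamma:\C^N\to\{e_1,\dots,e_r\}^\perp$ be a complex Gaussian matrix with entries of variance $1/n$, independent of $X$. Let $u$ be the frame made of $e_1,\dots,e_r$ and of the orthonormalized columns of $\Gamma$. Then $\Phi_{X,u}$ has the law of $\Phi\sn$ with $r+N$ roots.

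Split $\Gamma$ into its $N\times N$ component $\Gamma_1$ along $F'$ and the remainder $\Gamma_2$, and fix $0<\eta<1/8$. Given $X$, the event $\{\|\Gamma_1-3\eta\one\|\le\eta,\ \|\Gamma_2\|\le3/2\}$ has probability at least $e^{-C_N\eta^2n}$ for $n$ large. On this event $\|\Gamma\|\le2$, and $\|\Gamma^*w\|\ge2\eta\|w\|$ on $F'$. It follows that
\begin{equation}\label{visible}
\|u^*w\|\ge\eta\|w\|\qquad(w\in F).
\end{equation}
Let $\mathcal G$ be the closure in $\Mc_{r+N,1}$ of the set of all the $\Phi_{X,u}$, for all $n$, such that $X\in\Omega_n$ and \eqref{visible} holds. By Theorem \ref{thLDP},
\[
\limsup_n\frac1n\log\PP(\Omega_n)\le C_N\eta^2-\inf_{\mathcal G}\Ic .
\]
We claim that $|\Lambda(J)-t|_\infty\le\delta$ when $J\in\mathcal G$ and $\Ic(J)<\infty$. The upper bound then follows by letting $\eta\to0$ and $\delta\to0$.

By \eqref{visible}, the matrix $u^*f(M_n)u$ has at least $j$ eigenvalues greater than or equal to $\eta^2$, for each bounded continuous $f\ge1_{[t_j-\delta,\infty)}$. As in (1), this matrix depends continuously on the state, so the property passes to $J$. Let $f$ decrease to the indicator. We find that the spectral projection of $P[J]$ on $[t_j-\delta,\infty)$ has rank at least $j$, whence $\Lambda_j(J)\ge t_j-\delta$.

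Suppose that $\Lambda_j(J)>t_j+\delta$. Then $P[J]-(t_j+\delta)$ is positive definite on a $j$-dimensional space spanned by vectors of the form $\sum_pQ_p(J)e_p$, with $Q_p\in\Pc$. This is an open condition on the moments. It contradicts the bound $\lambda_j(M_n)\le t_j+\delta$ for the approximating matrices. The claim is proved.

Let us apply the upper bound to $P_0$. By Theorem \ref{thLDP}(1), the corresponding function $\Jc$, for $N=1$, is bounded away from zero on $[\beta_P+\delta,\infty)$. Hence
\begin{equation}\label{strong}
\lambda_1(P_0(X))\to\beta_P\quad\text{in probability.}
\end{equation}

\medskip
B) Lower bound. We use $r+N$ roots. It suffices to show that every neighborhood of $\Lambda(J)$ has probability at least $e^{-n\Ic(J)-o(n)}$. By truncation, we may assume that $J=J^\tau+K$ with $K\in\Ec_0$, so that $\Ic(J)=\Delta_K(J^\tau)$. By Lemma \ref{model} and by \eqref{shift} applied at $J^\tau$, it is enough to prove
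\begin{equation}\label{tilted}
\lambda_j\big(P[J\sn+K]\big)\to\Lambda_j(J)\quad\text{in probability.}
\end{equation}

Write $P[J\sn+K]=T_n+R_n$ with $T_n=P_0(J\sn)$, and $P[J]=T+R$ with $T=P_0(J^\tau)$. Passing to subsequences on a common probability space, we may assume that the following hold almost surely: $J\sn$ is bounded and converges entrywise to $J^\tau$; $\lambda_1(T_n)\to\beta_P$, by \eqref{strong}; and the eigenvalue distribution of $T_n$ converges to the law of $P_0(L)$. Extend $T_n$ to $\ell^2$ by the constant $\beta_P$. By (J1), $T_n\to T$ strongly, while $R_n$ is supported in a fixed finite block and converges to $R$.

The min-max principle, applied with finitely supported test vectors, and the convergence of the eigenvalue distribution give $\liminf_n\lambda_j\ge\Lambda_j(J)$. Conversely, suppose that $\lambda_j\to z>\beta_P$ along a subsequence. Orthonormal eigenvectors $w_1,\dots,w_j$ for the top eigenvalues satisfy $w_k=(\lambda_k-T_n)^{-1}R_nw_k$. Along a further subsequence, $\lambda_k$ and $R_nw_k$ converge, and the resolvents converge strongly. So the $w_k$ converge in norm to orthonormal eigenvectors of $T+R$ with eigenvalues at least $z$. Hence $\Lambda_j(J)\ge z$, which proves \eqref{tilted}.

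\medskip
(3) Suppose that $\Ic(J)<\infty$ and $\Lambda_1(J)>\beta_P$. By \eqref{decomp}, $\Lambda_1(J)=\max\spec P(y)$ for one of the outliers $y$ of $J$, and $\Fc(y)\le\Ic(J)$ by \eqref{sumrule}. Conversely, let $y$ be an outlier of finite cost with $\max\spec P(y)>\beta_P$. The state $\diag((1-\eps)\tau+\eps\Phi_{y,u},\tau,\dots,\tau)$ has $\Lambda_1=\max\spec P(y)$ and rate $\Fc(y)-\log(1-\eps)$. This gives the formula. Positivity was shown just before \eqref{strong}.
\end{proof}

\section{Linear combinations}\label{slin}

Let $\theta\in\R^d$ be a unit vector, let $X_\theta=\sum_i\theta_iX_i$, and let $\nu$ be the law of $\sum_i\theta_iL_i$ under $\tau$. It is the limiting eigenvalue distribution of $X_\theta$. We set $U(t)=\int\log|t-x|\,\nu(dx)$.

\begin{theorem}\label{thlin}
Assume \eqref{convex}. There is a real analytic function $W$ on $\R$, with $W''\ge c$, whose equilibrium measure is $\nu$. Moreover:
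\begin{enumerate}
\item There are $\alpha<\beta$ and a real analytic function $\rho\ge c$ on $\R$ such that
\[
\nu(dx)=\frac1{2\pi}\rho(x)\sqrt{(x-\alpha)(\beta-x)}\,1_{[\alpha,\beta]}(x)\,dx .
\]
\item Let $F_W(t)$ be the integral of $\rho(x)\sqrt{(x-\alpha)(x-\beta)}$ over $[\beta,t]$ if $t\ge\beta$, and over $[t,\alpha]$ if $t\le\alpha$. The $N$ largest eigenvalues of $X_\theta$ satisfy the LDP at scale $n$. The good rate function is $\sum_jF_W(t_j)$ if $t_1\ge\dots\ge t_N\ge\beta$, and $\infty$ otherwise.
\item The spectral measure of $(X_\theta,e_1)$ satisfies the LDP at scale $n$. The good rate function is
\[
\Kc(\nu\,|\,\mu)+\sum_jF_W(E_j)
\]
if $\supp\mu\setminus[\alpha,\beta]$ is a bounded set of points $E_j$ which can accumulate only at $\alpha$ and $\beta$, and $\infty$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{convex} is invariant under orthogonal changes of the variables $x_i$, so we may assume that $X_\theta=X_1$. We will compute on both sides of the sum rule the cost of making the roots approximate eigenvectors of $X_1$.

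\medskip
A) Construction of $W$. Take $N$ roots and let $\mathcal D=\{\sigma(1,p):p\le N\}$. For $K\in\Ec_2$, write $J=J^\tau+K$ and $a_l=a_l(J)$. With $G=\infty$ on $(-\infty,0]$, set
\[
\mathcal H_N(K)=\Bc(K)+2\sum_{l\notin\mathcal D}G\Big(\frac{a_l}{a_l^\tau}\Big)
+2\sum_{l\in\mathcal D}\Big(\frac{a_l}{a_l^\tau}-1+\log a_l^\tau\Big).
\]
If $J$ is a Jacobi tuple, then
\begin{equation}\label{HI}
\mathcal H_N(K)=\Ic(J)+2\sum_{l\in\mathcal D}\log a_l .
\end{equation}
However, $\mathcal H_N$ remains finite when some of the $a_l$, $l\in\mathcal D$, vanish.

On each finite-dimensional subspace of $\Ec_0$, the function $\Bc$ involves only a finite truncation of $J^\tau$. By \eqref{convex} and density, $\Bc-\frac c2\|\cdot\|_2^2$ is therefore convex and nonnegative on $\Ec_2$. So $\mathcal H_N$ is lower semicontinuous, $c$-uniformly convex and coercive.

Since $\inf_la_l^\tau>0$, the domain $\{a_l>0\text{ for }l\notin\mathcal D\}$ of $\mathcal H_N$ is open in $\Ec_2$. On a small complex ball around any of its points, the ratios $a_l/a_l^\tau$, $l\notin\mathcal D$, stay in a compact subset of the right half-plane, where $|G(z)|\le C|z-1|^2$. Hence $\mathcal H_N$ is real analytic on its domain.

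For $N=1$ we have $\mathcal D=\{2\}$, and we define
\begin{equation}\label{defW}
W(t)=\min\{\mathcal H_1(K):\ J_1e_1=te_1\}.
\end{equation}
The constraint fixes two coordinates, namely $(J_1)_{11}=t$ and $a_2=0$. The minimum is attained at a unique point, where the gradient in the other coordinates vanishes. The Hessian in these coordinates is at least $c$, hence invertible. By the analytic implicit function theorem, $W$ is real analytic. Partial minimization preserves uniform convexity, so $W''\ge c$.

\medskip
B) A lower bound on the coefficient side. Fix real numbers $t_1,\dots,t_N$ and $M$. Let $J$ be a Jacobi tuple with $N$ roots and let $0<\eps\le1$. Suppose that $\|(J_1-t_p)e_p\|\le\eps$ for all $p\le N$, and that $\Ic(J)+2N\log\eps\le M$. We claim that
\begin{equation}\label{basic}
\sum_pW(t_p)\le\Ic(J)+2N\log\eps+C\eps ,
\end{equation}
where $C$ does not depend on $J$ or $\eps$.

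Indeed $a_l\le\eps$ for $l\in\mathcal D$, so \eqref{HI} gives $\mathcal H_N(K)\le\Ic(J)+2N\log\eps\le M$. In particular $\|K\|_2$ is bounded. Modify the first $N$ rows and columns of $J_1$ so that $J_1e_p=t_pe_p$ exactly. This moves $K$ by $O(\eps)$ and leaves the $a_l$, $l\notin\mathcal D$, unchanged. It thus changes $\mathcal H_N$ by at most $C\eps$.

Now conjugate by the diagonal matrices with entries $\pm1$ which are constant on each of the $N$ trees. These conjugations preserve $J^\tau$, $\mathcal H_N$ and the constraints. By convexity, averaging over them does not increase $\mathcal H_N$. The average is a direct sum over the trees, on which $\mathcal H_N$ is the sum of $N$ functionals $\mathcal H_1$. So \eqref{basic} follows from \eqref{defW}.

\medskip
C) Upper bounds on $W$. Let $t\in\supp\nu$ and $0<\eps<1/2$. Consider the state with $r=1$, no singular part, and density $h=f(L_1)$, where
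\[
f(x)=\frac{(1-\eps)\eps^2}{(x-t)^2+\eps^2}+\gamma\,1_{\{(x-t)^2\le\eps^3\}}
\]
and $\gamma>0$ is chosen so that $\int f\,d\nu=1$. Then $\int(x-t)^2f\,d\nu\le\eps^2$. By the sum rule, its rate is $-\int\log f\,d\nu$. So \eqref{basic} gives
\[
W(t)\le\int\log\big((x-t)^2+\eps^2\big)\,\nu(dx)+O(\eps).
\]
Letting $\eps\to0$, we get
\begin{equation}\label{onsupp}
W\le2U\quad\text{on }\supp\nu .
\end{equation}

Next, let $Z$ be a singular tuple of finite cost. Let $w_1,\dots,w_N$ be orthonormal eigenvectors of $Z_1$ with eigenvalues $t_p\notin\supp\nu$. For the tuple $L^{\oplus N}\oplus Z$, consider the vectors
\[
u_p=\eps(L_1-t_p)^{-1}1_p\oplus\gamma_pw_p ,
\]
where $1_p$ is the vector $1$ in the $p$-th copy of $L^2(\tau)$. For $\eps$ small, we can choose $\gamma_p$ so that they are orthonormal. By \eqref{KF} and (F1), their state has rate at most $\sum_p2U(t_p)-2N\log\eps+\Fc(Z)$. It satisfies $\|(J_1-t_p)e_p\|=\eps$. Letting $\eps\to0$ in \eqref{basic} gives the Lieb--Thirring type inequality
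\begin{equation}\label{LT}
\sum_p(W-2U)(t_p)\le\Fc(Z).
\end{equation}

\medskip
D) Lower bounds on $W$. Let $\phi$ be a state with $r=1$, and let $\mu$ be the law of $x_1$ under $\phi$. Write $f(L_1)$ for the conditional expectation of $h$ on the von Neumann algebra generated by $L_1$. Then $\mu\ge f\nu$, and $\tau(\log h)\le\int\log f\,d\nu$ by the operator Jensen inequality. Together with the usual Jensen inequality, this gives
\begin{equation}\label{jensen}
\Kc(\tau\,|\,\phi)\ge\Kc(\nu\,|\,\mu)\ge2U(t)-\log\int(x-t)^2\mu(dx).
\end{equation}

Let $J^\eps$ be obtained from the minimizer in \eqref{defW} by setting $a_2=\eps$. It is a Jacobi tuple with $\|(J_1^\eps-t)e_1\|=\eps$, and $\Ic(J^\eps)=W(t)-2\log\eps+o(1)$ by \eqref{HI}. By \eqref{sumrule} and \eqref{jensen}, the total cost of its outliers is at most $W(t)-2U(t)+o(1)$. Hence $W\ge2U$ on $\R$.

Furthermore, the spectrum of $J_1^\eps$ meets $[t-\eps,t+\eps]$. If $t\notin\supp\nu$ and $\eps$ is small, this gives an isolated eigenvalue, which cannot come from the tempered part of \eqref{decomp}. So there are outliers $y^\eps$ and eigenvalues $t^\eps$ of $y_1^\eps$ such that
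\begin{equation}\label{optimal}
t^\eps\to t,\qquad\limsup_{\eps\to0}\Fc(y^\eps)\le(W-2U)(t).
\end{equation}

\medskip
We now turn to the three assertions.

(1) By \eqref{onsupp} and step D, $W-2U$ is nonnegative and vanishes on $\supp\nu$. These conditions characterize $\nu$ as the equilibrium measure of $W$ \cite[Section I.3]{ST}. For a smooth uniformly convex potential, it is classical that the support is an interval $[\alpha,\beta]$, that the density has the stated form with
\[
\rho(x)=\frac1\pi\int_\alpha^\beta\frac{W'(x)-W'(t)}{x-t}\,\frac{dt}{\sqrt{(t-\alpha)(\beta-t)}} ,
\]
and that $W-2U=F_W$ outside $[\alpha,\beta]$. See \cite[Section 11.2]{PS} or \cite[Chapter IV]{ST}. This formula shows that $\rho$ is real analytic and at least $c$.

\smallskip
(2) We compute the function $\Jc$ of Theorem \ref{thpoly} for $P=x_1$ and $r=1$. It is infinite outside $\{t_1\ge\dots\ge t_N\ge\beta\}$. On this set, \eqref{KF}, \eqref{LT} and the continuity of $F_W$ give $\Jc(t)\ge\sum_jF_W(t_j)$.

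Conversely, for each $t_j>\beta$, take an outlier $y^{j,\eps}$ as in \eqref{optimal}. By \eqref{LT}, all the eigenvalues of $y_1^{j,\eps}$ above $\beta$, apart from the single one close to $t_j$, tend to $\beta$ as $\eps\to0$. Consider the diagonal state with entries $(1-\eps)\tau+\eps\Phi_{y^{j,\eps},u}$, completed by entries $\tau$. Its vector $\Lambda$ tends to $t$, and its rate is at most $\sum_jF_W(t_j)+o(1)$.

\smallskip
(3) By Theorem \ref{thpoly}, the LDP holds. The rate at $\mu$ is the infimum of $\Ic(\phi)$ over the states under which $x_1$ has law $\mu$. If it is finite, then $J_1$ is a compact perturbation of $J^\tau_1$, so $\supp\mu$ has the stated form. The lower bound on the rate follows from \eqref{KF}, \eqref{LT} and \eqref{jensen}.

For the upper bound, use \eqref{optimal} to choose, for $j\le m$, an outlier $y^{j,m}$ and a unit eigenvector $w^{j,m}$ of $y_1^{j,m}$. We require its eigenvalue $E_j^m$ to be within $1/m$ of $E_j$, and $\Fc(y^{j,m})\le F_W(E_j)+1/m^2$. Since $\supp\nu=[\alpha,\beta]$, there are functions $f_m\ge d\mu_{ac}/d\nu$ such that the measures
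\[
\mu_m=f_m\nu+\sum_{j\le m}\mu(\{E_j\})\,\delta_{E_j^m}
\]
have mass one and converge weakly to $\mu$. Now $\mu_m$ is the law of $x_1$ under the state with density $f_m(L_1)$ and singular part $\sum_{j\le m}\mu(\{E_j\})\Phi_{y^{j,m},w^{j,m}}$. By \eqref{KF}, (F1) and \eqref{additive}, this state has rate at most $\Kc(\nu\,|\,\mu)+\sum_jF_W(E_j)+1/m$. We conclude by lower semicontinuity.
\end{proof}

\begin{remark}
For sums of independent invariant matrices, Mergny and Potters \cite{MP} expressed the rate function of the largest eigenvalue through a second branch of the Stieltjes transform. Theorem \ref{thlin} shows that such an analytic continuation exists, and gives the rate function, for every linear combination $X_\theta$ in every model satisfying \eqref{convex}. In particular $F_W(t)\sim\frac23\rho(\beta)\sqrt{\beta-\alpha}\,(t-\beta)^{3/2}$ as $t\downarrow\beta$.
\end{remark}

\section{Appendix}

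\subsection{Proof of Lemma \ref{LLN}}
(1) Integration by parts gives $\EE\sum_i\tr X_i\xi_i(X)=dn$. By \eqref{convex},
\[
\sum_i\tr X_i\big(\xi_i(X)-\xi_i(0)\big)\ge c\|X\|_2^2 .
\]
Hence $\EE\|X\|_2^2\le Cn$. By unitary invariance, $\EE X_i$ is then a bounded multiple of the identity. Apply \eqref{conc} to $\langle v,X_iv\rangle$, for $v$ in a $\frac14$-net of the unit sphere with at most $9^{2n}$ points. For $R$ large, we get $\PP(\|X\|>R)\le2d\,9^{2n}e^{-cn(R/2-C)^2/2}$, which proves (1).

\smallskip
(2) Fix $R\ge R_0$. Let $\Pi$ apply the function $t\mapsto\max(-R,\min(t,R))$ to each matrix of a tuple. This map is $1$-Lipschitz for $\|\cdot\|_2$, so $\frac1n\tr P(\Pi X)$ has Lipschitz constant $O(n^{-1/2})$ and concentrates at scale $n^2$ by \eqref{conc}. In view of (1), and since $R$ is arbitrary, it suffices to show that $\EE\frac1n\tr P(\Pi X)$ converges. Following an idea of \cite{GS}, we use the Langevin dynamics, here in a truncated and discretized form.

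Let $B_t$ be the Brownian motion on $\mathbb H_n^d$ such that $B_1$ has density proportional to $e^{-n\|B\|_2^2/2}$. Let $X(t)$ be the stationary solution of
\[
dX(t)=-\xi(X(t))\,dt+\sqrt2\,dB_t .
\]
Its marginal law is that of $X$. On $\{\|Y\|\le R\}$, the map $\xi$ is $c$-monotone, and it is Lipschitz for $\|\cdot\|_2$ uniformly in $n$. So for $\delta$ small, $\Psi(Y)=\Pi Y-\delta\,\xi(\Pi Y)$ is a contraction of $\mathbb H_n^d$ with ratio $1-c\delta/2$. Set
\[
Y^0=0,\qquad Y^{k+1}=\Psi(Y^k)+\sqrt2\,(B_{(k+1)\delta}-B_{k\delta}).
\]

Write $|Y|^2=\frac1n\EE\|Y\|_2^2$. By (1), the quantities $|X(t)-\Pi X(t)|$ and $|\xi(X(t))-\xi(\Pi X(t))|$ tend to zero as $n\to\infty$. Also $|X(t)-X(s)|\le C\sqrt\delta$ for $|t-s|\le\delta$. So $X(k\delta)$ satisfies the same recursion as $Y^k$, up to an error of norm at most $C\delta^{3/2}+o(1)$. It follows that
\[
\limsup_n|X(k\delta)-Y^k|\le C(1-c\delta/2)^k+C\sqrt\delta .
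\]
Now $\Pi Y^k$ is obtained from finitely many independent GUE matrices by polynomials and continuous functional calculus. By Voiculescu's theorem \cite[Theorem 5.4.2]{AGZ}, the norm bounds for GUE matrices and polynomial approximation, $\EE\frac1n\tr P(\Pi Y^k)$ converges. Letting $k\to\infty$ and then $\delta\to0$, we see that $\EE\frac1n\tr P(\Pi X)$ is a Cauchy sequence.

\smallskip
(3) For a monomial $w$, integration by parts in $X_i$ gives the Schwinger--Dyson equation
\[
\EE\tfrac1n\tr(w\xi_i)(X)=\sum_{w=w'x_iw''}\EE\big[\tfrac1n\tr w'(X)\,\tfrac1n\tr w''(X)\big].
\]
We pass to the limit with (1) and (2). \qed

\subsection{Proof of Lemma \ref{model}}
For $r\le m\le n$, let $\Cc_{n,m}$ be the cone of the elements of $\mathbb H_n^d$ which satisfy \eqref{pattern} and $a_l>0$ for $r<l\le m$. Let $\PP_m$ be the probability measure on $\Cc_{n,m}$ with density proportional to
\[
e^{-n\tr V}\prod_{r<l\le m}a_l^{2(n-l)+1}.
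\]
Then $\PP_r$ is the law of $X$ and $\PP_n$ is that of $J\sn$. It suffices to show that $\int f\,d\PP_{m-1}=\int f\,d\PP_m$ for every bounded invariant function $f$.

Let $m=\sigma(i,k)$. The vector $z=((X_i)_{jk})_{j\ge m}\in\C^{n-m+1}$ is unconstrained in $\Cc_{n,m-1}$. Denote by $X'$ the remaining coordinates. For a unitary matrix $U$ of size $n-m+1$, conjugation by $I_{m-1}\oplus U$ preserves $\Cc_{n,m-1}$, the density of $\PP_{m-1}$ and the function $f$. It maps $z$ to $Uz$ and acts isometrically on $X'$. So the integral over $X'$ of $f$ times the density depends only on $\|z\|$, and may be computed at $z=(a_m,0,\dots,0)$. Polar coordinates in $\C^{n-m+1}$ produce the factor $a_m^{2(n-m)+1}$. \qed

\end{document}
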